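# One Read per Taxon Suffices: Minimax Transfer Learning for High-Dimensional Compositional Regression from Sequencing Counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transfer learning theory for compositional regression treats relative abundances as known. Microbiome studies observe only read counts, many of them zero, and replacing the zeros leaves a bias that source samples cannot remove. We determine the minimax rate of transfer learning from the counts themselves, for logistic-normal compositions and coefficients of bounded $\ell_1$-norm. It is the rate for exactly observed compositions with each sample size $n$ replaced by $n\min(1,\mu)^2$, where $\mu$ is the number of reads per taxon. One read per taxon therefore suffices for the full rate, and shallower sequencing has a quadratic cost. The estimator runs in polynomial time. Studies may differ in depth, abundance profile and covariance, and no covariance matrix need be sparse. The main tool is an entrywise inversion of the map from log-ratio covariances to second moments of proportions, with constants independent of the number of taxa and their abundances. It also yields a rate-optimal estimator of the log-ratio covariance matrix.

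*Key words and phrases:* Transfer learning, Compositional data, Logistic-normal multinomial model, Sequencing depth, Minimax rate.

## 1. Introduction

The log-contrast model of Aitchison and Bacon-Shone (1984) relates an outcome to log-ratios of relative abundances. Lin et al. (2014) and Shi et al. (2016) developed its sparse versions for microbiome studies. Since individual cohorts are small, it is natural to borrow information from related ones, as Li et al. (2022) and Tian and Feng (2023) did for ordinary covariates. Hu et al. (in press) carried this out for subcompositions with additional covariates. They showed that informative sources reduce the leading error term from $s\log p/n_0$ to $s\log p/(n_0+n_{\mathcal A})$.

Their theorem assumes that the compositions are observed. Their application, like most others, starts from counts and replaces zeros by 0.5. The resulting bias depends on sequencing depth and does not decrease with sample size. This matters particularly for transfer learning, where sources are added to reduce variance and are often sequenced at different depths. It is therefore unclear whether the promised gain can be obtained from real count tables.

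Shi et al. (2022) analyzed a pseudo-count estimator for a single study and proved matching upper and lower bounds. They need no parametric model for the compositions, but their upper bound requires the expected count of every taxon to diverge. For sparse counts, a standard model is the logistic-normal multinomial (Aitchison and Shen, 1980; Billheimer et al., 2001; Xia et al., 2013). Its latent law is also the one that motivates the assumptions and simulations of Hu et al. Neither its likelihood nor its moments have a closed form. The Poisson log-normal model has explicit moments (Aitchison and Ho, 1989), which Xiao et al. (2022) used in high dimensions, but it ties the total count to the latent total abundance.

In this paper we solve the problem for the multinomial model at every depth of at least two reads per sample. The difficulty is that normalization makes each moment of the proportions depend on the entire covariance matrix. This dependence is not small when a few taxa dominate. Moreover, identifiability alone, or stability in an averaged norm, does not give rates that are logarithmic in the dimension. Sparse regression requires control of each entry.

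Our contributions are threefold. First, we prove that the logistic-normal moment map has an entrywise Lipschitz inverse, uniformly over dimensions and abundance profiles. The proof controls the whole matrix, then one row, then one entry. The first step uses the matrix-valued Brascamp–Lieb inequality of Cordero-Erausquin (2019), which builds on Raufi (2013). Second, we turn this inequality into a polynomial-time covariance estimator whose precision adapts to the abundance of each taxon. Third, we prove matching upper and lower bounds for transfer learning from counts. The upper bound does not involve the covariance heterogeneity constant $C_\Sigma^{\mathcal A}$ of Hu et al. For exactly observed covariates, conditions of that type were removed by Li et al. (2024) and He et al. (2024).

Section 2 describes the model and algorithms, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

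We write $a\wedge b=\min(a,b)$, $e_j$ for a coordinate vector, $\mathbf 1$ for the vector of ones, and $\|A\|_{\max}$ for the largest absolute entry of $A$. For a probability vector $\pi$, let $|v|_\pi^2=\sum_j\pi_jv_j^2$. Positive constants $c$ and $C$ depend only on the number $L\ge1$ introduced below and may change between occurrences.

## 2. Methodology

### 2.1 Model

Study $k=0$ is the target and studies $1,\dots,K$ are sources. The studies are independent, and study $k$ has $n_k$ i.i.d. samples. We omit the study index when possible.

A sample has a latent log-basis $U\in\mathbb R^q$ and composition $X=x(U)$, where
$$x_j(u)=e^{u_j}\Big/\sum_{l=1}^qe^{u_l}.$$
It also has observed covariates $N\in\mathbb R^{q'}$, and $p=q+q'$. The taxa are partitioned into groups of size at least two. Let $Z\in\mathbb R^p$ consist of the groupwise centered log-ratios of $X$, followed by $N$. Let $\mathcal V\subset\mathbb R^p$ be the space of vectors whose coordinates sum to zero within each group. Then $v^\top Z=v^\top(U,N)$ for $v\in\mathcal V$. The regression model is
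$$y=\alpha^{(k)}+Z^\top w^{(k)}+\varepsilon,\qquad w^{(k)}\in\mathcal V, \tag{2.1}$$
and we wish to estimate $\beta=w^{(0)}$.

We observe $(W,N,y)$, where the counts satisfy
$$W\mid(U,N,y,D)\sim\operatorname{Multinomial}(D,X). \tag{2.2}$$
In study $k$ the depth $D$ is at least a known integer $d_k\ge2$. It may otherwise depend arbitrarily on $(U,N,y)$.

For an informative set $\mathcal A\subset\{1,\dots,K\}$, $s\ge1$ and $B\ge1$, the coefficients satisfy
$$\|\beta\|_0\le s,\qquad \|w^{(k)}-\beta\|_1\le h,\qquad \|w^{(k)}\|_1\le B\quad(k\in\{0\}\cup\mathcal A). \tag{2.3}$$
Call a taxon *active* if it has a nonzero coefficient in one of these studies. Let $m^{(k)}=\mathbb EX$ in study $k$, and let $\mu_k$ be any number with
$$0<\mu_k\le1\wedge\frac{d_k}{q}\wedge\min_{j\text{ active}}d_km_j^{(k)}. \tag{2.4}$$
Thus $\mu_k$ is a lower bound, capped at one, on the expected reads of an average taxon and of each active taxon. Define the effective sample sizes
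$$\tilde n_k=n_k\mu_k^2,\qquad \tilde n_{\mathcal A}=\sum_{k\in\mathcal A}\tilde n_k.$$

### 2.2 Moment inversion algorithm

Consider one study. Put $T=(N,y)$, and let $\Omega$ be the covariance matrix of $(U,T)$. Let $\mathcal S_L$ be the set of positive semidefinite $q\times q$ matrices with diagonal entries at most $L$.

For a positive probability vector $\pi$ and $\Gamma\in\mathcal S_L$, there is a vector $\nu$, unique up to multiples of $\mathbf 1$, such that $U\sim\mathcal N(\nu,\Gamma)$ gives $\mathbb EX=\pi$ (Lemma 1). For this law write
$$M(\pi,\Gamma)=\mathbb EXX^\top.$$

Put $\Pi=I-\pi\mathbf 1^\top$. For each pair $(j,l)$ of taxa, including $j=l$, define an inner product on symmetric matrices by
$$\langle R,A\rangle_{jl}=R_{jl}A_{jl}+\Lambda\sum_i\pi_i(R_{ji}A_{ji}+R_{li}A_{li})+\Lambda^2\sum_{i,i'}\pi_i\pi_{i'}R_{ii'}A_{ii'}.$$
Here $\Lambda$ is the constant in Theorem 1. The associated norm satisfies
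$$|A_{jl}|\le\|A\|_{jl}\le(1+\Lambda)\|A\|_{\max}. \tag{2.5}$$

Let $\zeta=\sqrt{\log p/n}$. Below, a median of means uses $\lceil80\log p\rceil$ equal blocks. The constants $C_1$ and $c_1$ are respectively large and small enough in terms of $L$.

**Algorithm 1: Moment inversion**

**Input:** the observations $(W_i,T_i)$, $i\le n$, of one study.

**Output:** an estimate $\hat\Omega$ and weights $\tau_1,\dots,\tau_{p+1}$.

**step 1.** Let $\hat m_j$ and $\hat M_{jl}$ be the medians of means of
$$\frac{W_j}{D}\qquad\text{and}\qquad\frac{W_j(W_l-1_{\{j=l\}})}{D(D-1)}.$$
Estimate $\operatorname{Cov}(W_j/D,T_a)$ by $\hat\kappa_{ja}$, the median of means of half the product of differences over disjoint pairs of samples. Estimate $\operatorname{Cov}(T)$ in the same way. Set $\pi=\hat m/\mathbf 1^\top\hat m$ and
$$\tau_0^2=1+\frac qd,\qquad \tau_j^2=\tau_0^2+\frac1{d\pi_j}\ \ (j\le q),\qquad \tau_j=\tau_0\ \ (j>q).$$

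**step 2.** Start from $\hat\Gamma=0$ and compute
$$\hat R_{jl}=\{M(\pi,\hat\Gamma)_{jl}-\hat M_{jl}\}/(\pi_j\pi_l).$$
If $\|\hat R\|_{jl}\le C_1\zeta\tau_j\tau_l$ for all pairs, go to step 3. Otherwise choose a violating pair. Let $\Psi$ be the symmetric matrix satisfying $\operatorname{tr}(\Psi V)=\langle\hat R,\Pi^\top V\Pi\rangle_{jl}$ for all symmetric $V$. Replace $\hat\Gamma$ by the Frobenius projection of $\hat\Gamma-c_1\Psi$ onto $\mathcal S_L$, recompute $\hat R$, and repeat.

**step 3.** For each coordinate $T_a$, let $\hat\gamma_a$ minimize
$$\max_{j\le q}\frac{|\sum_l\hat M_{jl}(\gamma_j-\gamma_l)-\hat\kappa_{ja}|}{\pi_j\tau_j}\qquad\text{over }\|\gamma\|_\infty\le L.$$
Assemble $\hat\Omega$ from $\hat\Gamma$, the columns $\hat\gamma_a$ and the estimate of $\operatorname{Cov}(T)$.

The projection is a semidefinite program and step 3 is a linear program. Section S3 shows how to evaluate $M(\pi,\hat\Gamma)$ by simulation in polynomial time.

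### 2.3 Oracle Trans-Count algorithm

Let $\Sigma^{(k)}$ be the covariance of $(U,N)$ in study $k$, and let $\rho^{(k)}$ be its covariance with $y$. Both are blocks of $\Omega^{(k)}$. With $C_0$ from Theorem 2, define
$$\|v\|_{(k)}=\frac{\sqrt{\mu_k}}2\sum_j\tau_j^{(k)}|v_j|,\qquad \lambda_k=8C_0B\sqrt{\log p/\tilde n_k},$$
$$\mathcal C_k=\Big\{w\in\mathcal V:\ \|w\|_{(k)}\le B,\ \ |v^\top(\hat\Sigma^{(k)}w-\hat\rho^{(k)})|\le\lambda_k\|v\|_{(k)}\ \text{ for all }v\in\mathcal V\Big\}.$$
It suffices to check the last condition on within-group differences $e_j-e_l$ and on non-compositional coordinate vectors. Sets of this kind underlie the matrix uncertainty selector of Rosenbaum and Tsybakov (2010).

**Algorithm 2: Oracle Trans-Count**

**Input:** the output of Algorithm 1 for the target and for a study $k\in\{0\}\cup\mathcal A$.

**Output:** the estimate $\hat\beta$.

**step 1.** Compute $\hat w^{(k)}\in\arg\min_{w\in\mathcal C_k}\|w\|_{(k)}$.

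**step 2.** Compute
$$(\hat\beta,\hat\delta)\in\arg\min_{b\in\mathcal C_0,\ \delta\in\mathcal V}\big\{\|b-\hat w^{(k)}-\delta\|_2^2+\lambda_0\|\delta\|_{(0)}\big\}.$$

Both steps are convex programs. Either algorithm returns zero if a step is undefined or exceeds the iteration bound of Theorem 2.

## 3. Theoretical results

We impose the following conditions on each study that is used.

**Assumption 1** (Logistic-normal compositions). $U\sim\mathcal N(\nu,\Gamma)$ with $\Gamma\in\mathcal S_L$. The function $\mathbb E(N\mid U)$ is affine, and $\mathbb E(\varepsilon\mid U,N)=0$. Each coordinate of $(N,y)$ has fourth central moment at most $L^2$.

**Assumption 2** (Every taxon is seen). For all $j\le q$, $n(1\wedge dm_j)\ge C_*\log p$, where $C_*$ is large enough in terms of $L$.

**Assumption 3** (Bounded spectrum). $L^{-1}\|v\|_2^2\le v^\top\Sigma v\le L\|v\|_2^2$ for all $v\in\mathcal V$.

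Assumption 1 allows arbitrary $\nu$, so abundances may differ by many orders of magnitude. Its condition on $N$ holds if $N$ is jointly Gaussian with $U$ or independent of it. Assumption 2 asks for about $\log p$ reads of each taxon in the whole study. Assumption 3 is used only for regression. No relation between the parameters $(\nu,\Gamma)$ of different studies is required.

Our first result is deterministic.

**Theorem 1** (Entrywise inversion of the moment map). *There are constants $\Lambda,c,C$, depending only on $L$, with the following property. Let $\Gamma,\Gamma'\in\mathcal S_L$, and let $m,\pi$ be positive probability vectors with $1/2\le m_j/\pi_j\le2$. Put*
$$A=\Pi^\top(\Gamma'-\Gamma)\Pi,\qquad R_{jl}=\frac{M(\pi,\Gamma')_{jl}-M(m,\Gamma)_{jl}}{\pi_j\pi_l},\qquad \eta_j=\frac{\pi_j-m_j}{\pi_j}.$$
*Then, for every pair $(j,l)$,*
$$\langle R,A\rangle_{jl}\ge c\big(\|A\|_{jl}^2+\|R\|_{jl}^2\big)-C\big(\eta_j^2+\eta_l^2+|\eta|_\pi^2\big). \tag{3.1}$$
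*Moreover, $\|A\|_{\max}\le C\|R\|_{\max}$.*

For zero-sum vectors $u$ and $v$ we have $u^\top Av=u^\top(\Gamma'-\Gamma)v$. Hence the relative error in the second moments of the proportions bounds the error in every log-ratio covariance, with no loss in the dimension. Inequality (3.1) also supplies the descent direction in Algorithm 1.

**Theorem 2** (Covariance estimation from counts). *Under Assumptions 1 and 2, the following hold with probability at least $1-p^{-2}$. We have $1/2\le m_j/\pi_j\le2$ for all $j$, and step 2 of Algorithm 1 stops within $Cnq^2$ iterations. For all $u,v\in\mathbb R^{p+1}$ whose first $q$ coordinates sum to zero,*
$$|u^\top(\hat\Omega-\Omega)v|\le C_0\sqrt{\frac{\log p}n}\Big(\sum_j\tau_j|u_j|\Big)\Big(\sum_j\tau_j|v_j|\Big), \tag{3.2}$$
*where $C_0\ge1$ depends only on $L$. This remains true when $M$ is evaluated by the simulation routine of Section S3.*

When $d\ge q$, the weights are bounded for all taxa with at least one expected read. Log-ratios of these taxa are then estimated at the usual rate, even if the remaining taxa are much rarer.

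If every taxon has $dm_j\ge\mu$ for some $\mu\le1$, then (3.2) bounds the max-norm error of the centered log-ratio covariance matrix by $C\sqrt{\log p/(n\mu^2)}$. This matrix is also the input to the covariance and precision estimators of Cao et al. (2019) and Zhang et al. (2025).

Define
$$\mathcal R=\frac{s\log p}{\tilde n_0+\tilde n_{\mathcal A}}+\left(\frac{s\log p}{\tilde n_0}\wedge h\sqrt{\frac{\log p}{\tilde n_0}}\wedge h^2\right).$$

**Theorem 3** (Convergence rate of Oracle Trans-Count). *Suppose (2.1)–(2.4) and Assumptions 1–3 hold. If $h\le s\sqrt{\log p/\tilde n_0}$, run Algorithm 2 with the index $k\in\{0\}\cup\mathcal A$ that maximizes $\tilde n_k$. Otherwise run it with $k=0$. With probability at least $1-2p^{-2}$,*
$$\|\hat\beta-\beta\|_2^2\le CB^2(1+|\mathcal A|)\,\mathcal R.$$
*The same bound holds for the excess prediction risk $(\hat\beta-\beta)^\top\Sigma^{(0)}(\hat\beta-\beta)$.*

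**Theorem 4** (Minimax lower bound). *Fix the groups, $\mathcal A$, $L\ge2$, $B\ge1$, the sample sizes, depths $d_k\ge2$, and numbers $0<\mu_k\le1\wedge(d_k/q)$. Suppose that $p$ is large enough and*
$$q\ge p/2,\quad 4\le s\le\sqrt p,\quad h\le1,\quad s^2\log p\le\tilde n_0+\tilde n_{\mathcal A},\quad \min_k\tilde n_k\ge C\log p.$$
*Then*
$$\inf_{\tilde\beta}\ \sup\ \Pr\big(\|\tilde\beta-\beta\|_2^2\ge c\,\mathcal R\big)\ge\tfrac12,$$
*where the supremum is over all laws satisfying (2.1)–(2.4) and Assumptions 1–3. If all $\mu_k=1$, the bound holds even when the compositions are revealed.*

Thus $\mathcal R$ is the minimax rate when $B$ and $|\mathcal A|$ are bounded. Hu et al. also assume that $|\mathcal A|$ is bounded. The proof further shows that the max-norm rate following Theorem 2 is optimal.

When the $\mu_k$ are bounded away from zero, $\mathcal R$ is the rate of Li et al. (2022) for exactly observed covariates, although a constant fraction of the counts may be zero. When $\mu_k\to0$, a sample is worth about $\mu_k^2$ exact samples. If the active taxa have abundances of order $1/q$, a fixed total number of reads is therefore best spent at a depth of order $q$. Zhang et al. (2020) reached a similar design rule for gene-level quantities in single-cell sequencing. A quadratic loss also occurs in regression with missing covariates and unknown covariance (Wang et al., 2019). Like theirs, our lower bound hides the signal in the covariance of the design.

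Separated sources can be detected from counts as well.

**Corollary 1** (Selection consistency). *Suppose (2.3) holds. Suppose also that all $K+1$ studies satisfy Assumptions 1–3, $\|w^{(k)}\|_1\le B$ and (2.4), where a taxon is now active if it has a nonzero coefficient in any study. Let $\|w^{(k)}-\beta\|_2\ge\Delta$ for each source $k\notin\mathcal A$, with $h+4(LB\max_k\lambda_k)^{1/2}<\Delta/2$. Then, with probability at least $1-(K+1)p^{-2}$,*
$$\{k\ge1:\|\hat w^{(k)}-\hat w^{(0)}\|_2\le\Delta/2\}=\mathcal A.$$

## 4. Discussions

Under the logistic-normal model, the gain from transfer learning survives sequencing noise and requires no replacement of zeros. Depth enters the minimax rate only through the effective sample sizes.

Several questions remain. Gaussianity of the log-basis is used essentially, and we make no claim under sub-Gaussian tails alone. The constants grow exponentially with $L$, and the tuning uses $L$, $B$ and $\mu_k$. We have not determined the optimal dependence on a growing $B$ or $|\mathcal A|$. Finally, Algorithm 1 is designed for a provable polynomial running time, and we have not studied its numerical performance.

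## Supplementary Materials

### S1. Two lemmas

Let $f(u)=\log\sum_je^{u_j}$, so that $\nabla f=x$. Put $\xi_j=e_j-x$ and
$$H=\nabla^2f=\operatorname{diag}(x)-xx^\top=\tfrac12\sum_{j,l}x_jx_l(e_j-e_l)(e_j-e_l)^\top. \tag{S1}$$
Then $H\mathbf 1=0$, $H\preceq\operatorname{diag}(x)$, and $H$ is positive definite on $\mathbf 1^\perp$. Also
$$\nabla x_j=He_j=x_j\xi_j,\qquad \nabla^2x_j=x_j(\xi_j\xi_j^\top-H). \tag{S2}$$
Inside expectations these functions are evaluated at $U$.

**Lemma 1.** *Let $U\sim\mathcal N(\nu,\Gamma)$ with $\Gamma\in\mathcal S_L$, and let $m=\mathbb EX$. In (b) and (c), let $\pi$ be a probability vector with $1/2\le m_j/\pi_j\le2$.*

*(a) If $\sum_je^{\nu_j}=1$, then $e^{-2L}\le m_je^{-\nu_j}\le e^{2L}$.*

*(b) Every polynomial $P$ of degree at most five with nonnegative coefficients satisfies $cP(\pi)\le\mathbb EP(X)\le CP(\pi)$.*

*(c) If $\pi^\top v=0$ and $z_j=(\mathbb E[H]v)_j/\pi_j$, then $|v|_\pi\le C|z|_\pi$ and $|v_j|\le C(|z_j|+|z|_\pi)$.*

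*(d) For fixed $\Gamma$, the map $\nu\mapsto m$ is a bijection from $\mathbf 1^\perp$ onto the open simplex. Its inverse is continuous in $(m,\Gamma)$, and smooth where $\Gamma\succ0$.*

*Proof.* Write $U=\nu+\Gamma^{1/2}G$ with $G$ standard normal. The function $\log X_j$ is $2\sqrt L$-Lipschitz in $G$, because $\|\Gamma^{1/2}\xi_j\|_2\le\sqrt L\|\xi_j\|_1$. Put $\bar x_j=\exp(\mathbb E\log X_j)$. Gaussian concentration gives $\mathbb EX_j^r\le e^{2Lr^2}\bar x_j^r$. By the inequalities of Jensen and Hölder,
$$\prod_{i=1}^r\bar x_{j_i}\le\mathbb E\prod_{i=1}^rX_{j_i}\le e^{2Lr^2}\prod_{i=1}^r\bar x_{j_i}.$$
In particular $\bar x_j\le m_j\le e^{2L}\bar x_j$, and (b) follows.

We have $\bar x_j=e^{\nu_j-\mathbb Ef(U)}$. Under the normalization in (a), summing over $j$ gives $e^{-2L}\le e^{-\mathbb Ef(U)}\le1$. This proves (a).

For (c), equation (S1) and part (b) give $c|v|_\pi^2\le v^\top\mathbb E[H]v\le|v|_\pi|z|_\pi$. Next, $m_jv_j=\pi_jz_j+\mathbb E[X_jX^\top v]$, and the last term is at most $C\pi_j|v|_\pi$ in absolute value.

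For (d), fix a positive probability vector $m^*$. The function $\nu\mapsto\mathbb Ef(U)-\nu^\top m^*$ on $\mathbf 1^\perp$ has positive definite Hessian $\mathbb EH$. By Jensen's inequality it is at least $\max_j\nu_j-\nu^\top m^*$, so it is coercive. Its unique critical point solves $\mathbb EX=m^*$. Smoothness follows from the implicit function theorem. Continuity at singular $\Gamma$ follows from uniqueness and the bound in (a). ∎

We use two published inequalities. The first is due to Brascamp and Lieb (1976). Under a density proportional to $e^{-\psi}$ with $\nabla^2\psi\succ0$, every square-integrable $C^1$ function $F$ satisfies
$$\operatorname{Var}F\le\mathbb E[\nabla F^\top(\nabla^2\psi)^{-1}\nabla F].$$

The second is Theorem 4 of Cordero-Erausquin (2019). Let $g$ be an integrable $C^2$ function on $\mathbb R^r$ whose values are positive definite matrices. For a matrix $V$ with columns $v_1,\dots,v_r$, put
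$$Q_g(V)=-\sum_{i,i'}v_{i'}^\top g\,\partial_{i'}(g^{-1}\partial_ig)\,v_i
=\Big(\sum_i\partial_ig\,v_i\Big)^\top g^{-1}\Big(\sum_i\partial_ig\,v_i\Big)-\sum_{i,i'}v_{i'}^\top(\partial_i\partial_{i'}g)v_i.$$
Suppose $Q_g\ge0$ everywhere. Then every vector-valued $C^1$ function $F$ with $\int F^\top gF<\infty$ and $\int gF=0$ satisfies
$$\int F^\top gF\le\int\sup_V\Big\{2\sum_i(\partial_iF)^\top gv_i-Q_g(V)\Big\}. \tag{S3}$$

Write $\mathbb E_j[\,\cdot\,]=\mathbb E[X_j\,\cdot\,]/\mathbb EX_j$, and let $\operatorname{Var}_j$ and $\operatorname{Cov}_j$ refer to this tilted law.

**Lemma 2.** *Let $U\sim\mathcal N(\nu,\Gamma)$ with $\Gamma\in\mathcal S_L$ positive definite.*

*(a) For every vector $v$, $\operatorname{Var}_j(v^\top X)\le\frac L{L+1}\mathbb E_j[v^\top Hv]$.*

*(b) If $A$ is symmetric, $b$ is a constant vector, and $F=b-AX$ satisfies $\mathbb E[HF]=0$, then*
$$\mathbb E[F^\top HF]\le\frac L{2L+1}\,\mathbb E\operatorname{tr}(AHAH).$$

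*Proof.* The functions $x$ and $H$ are invariant under $u\mapsto u+t\mathbf 1$. We therefore work on $\mathbf 1^\perp$ in orthonormal coordinates, and replace $F$ by its projection onto this space. The projection of $U$ has a Gaussian density $\phi$ with some covariance $\Gamma_\perp\succ0$. Since $\operatorname{tr}(H\Gamma_\perp)\le\sum_jx_j\Gamma_{jj}\le L$,
$$\Gamma_\perp^{-1}\succeq H/L. \tag{S4}$$

(a) The Hessian of $-\log(x_j\phi)$ is $H+\Gamma_\perp^{-1}\succeq(1+1/L)H$. The gradient of $v^\top x$ is $Hv$. Apply the Brascamp–Lieb inequality.

(b) We apply (S3) to $g=\phi H$. The first expression for $Q_g$ gives
$$Q_g(V)=\phi\,\{Q_H(V)+\operatorname{tr}(V^\top HV\Gamma_\perp^{-1})\}.$$

To compute $Q_H$, let $I$ be a random index with law $x$. The derivatives of $f$ of order at least two are the cumulants of $\xi_I$. Let $V_s$ be the symmetric part of $V$, and put $\varphi_j=\xi_j^\top V\xi_j$. The formulas for third and fourth cumulants give
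$$\sum_i\partial_iH\,v_i=\sum_jx_j\varphi_j\xi_j=H\varphi,$$
$$\sum_{i,i'}v_{i'}^\top(\partial_i\partial_{i'}H)v_i=\operatorname{Var}(\varphi_I)-2\operatorname{tr}(V_sHV_sH).$$
Since $\varphi^\top H\varphi=\operatorname{Var}(\varphi_I)$, we obtain $Q_H(V)=2\operatorname{tr}(V_sHV_sH)$. This is the classical curvature formula for the Fubini–Study metric, written in logarithmic coordinates.

Put $Y=H^{1/2}V_sH^{1/2}$. By (S4),
$$\operatorname{tr}(V^\top HV\Gamma_\perp^{-1})\ge L^{-1}\|H^{1/2}VH^{1/2}\|_F^2\ge L^{-1}\|Y\|_F^2.$$
Hence $Q_g(V)\ge(2+1/L)\phi\|Y\|_F^2$. The Jacobian of $x$ is $H$, so
$$\sum_i(\partial_iF)^\top gv_i=-\phi\operatorname{tr}(HAHV)=-\phi\operatorname{tr}(H^{1/2}AH^{1/2}Y).$$
The supremum in (S3) is therefore at most $\phi\operatorname{tr}(AHAH)/(2+1/L)$. The integrability conditions hold because $F$ and $H$ are bounded. ∎

### S2. Proof of Theorem 1

By continuity we may assume $\Gamma,\Gamma'\succ0$. Note that $A\pi=0$. Fix $(j,l)$ and write
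$$a_i=|Ae_i|_\pi,\qquad \bar a^2=\sum_i\pi_ia_i^2,\qquad \eta_*^2=\eta_j^2+\eta_l^2+|\eta|_\pi^2.$$

**Step 1: interpolation.** For $t\in[0,1]$ let $m_t=m+t(\pi-m)$ and $\Gamma_t=\Gamma+t(\Gamma'-\Gamma)$. Let $\nu_t$ be the corresponding Gaussian mean from Lemma 1(d). Throughout the path, Lemma 1(b,c) applies with the same $\pi$. Expectations below are taken at time $t$, and dots denote derivatives in $t$.

For a polynomial $P$ in $x$, the Gaussian interpolation formula gives $\frac d{dt}\mathbb EP=\mathbb E\mathcal DP$, where
$$\mathcal DP=\dot\nu^\top\nabla P+\tfrac12\operatorname{tr}(A\nabla^2P)$$
and the derivatives are in $u$. We may use $A$ in place of $\Gamma'-\Gamma$ because $(\nabla^2P)\mathbf 1=0$.

Let $b_i=\dot\nu_i+A_{ii}/2$, shifted by a common constant so that $\pi^\top b=0$, and let $F=b-Ax$. By (S2),
$$\mathcal Dx_i=x_i\{b_i-b^\top x-(Ax)_i+x^\top Ax\}=x_i\xi_i^\top F=(HF)_i.$$
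The product rule is $\mathcal D(PP')=P\mathcal DP'+P'\mathcal DP+\nabla P^\top A\nabla P'$. For $M=M(m_t,\Gamma_t)$ it follows that
$$\pi-m=\mathbb E[HF],\qquad \dot M=\mathbb E[HAH+HFX^\top+XF^\top H]. \tag{S5}$$
Put $\dot R_{ii'}=\dot M_{ii'}/(\pi_i\pi_{i'})$, so that $R=\int_0^1\dot R\,dt$.

In the estimates below, we bound signed polynomials by taking absolute values of their coefficients. We then apply Lemma 1(b), together with $\sum_{i'}\pi_{i'}|A_{ii'}|\le a_i$ and $\sum_i\pi_ia_i\le\bar a$.

By (S5) we can write $b=b^0+b^1$, where $\pi^\top b^0=\pi^\top b^1=0$ and
$$\mathbb E[H]b^0=\mathbb E[HAX],\qquad \mathbb E[H]b^1=\pi-m.$$
Since $|\mathbb E(HAX)_i|\le C\pi_i(a_i+\bar a)$, Lemma 1(c) yields
$$|b_i^0|\le C(a_i+\bar a),\qquad |b_i^1|\le C(|\eta_i|+|\eta|_\pi). \tag{S6}$$
In particular $|b^0|_\pi\le C\bar a$ and $|b^1|_\pi\le C|\eta|_\pi$.

**Step 2: the whole matrix.** Put $F^0=b^0-AX$, so that $\mathbb E[HF^0]=0$. From (S5),
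$$\operatorname{tr}(A\dot M)=\mathbb E\operatorname{tr}(AHAH)-2\mathbb E[F^{0\top}HF^0]+2\mathbb E[(AX)^\top Hb^1].$$
By Lemma 2(b), the first two terms together are at least $\mathbb E\operatorname{tr}(AHAH)/(2L+1)$.

By (S1), $\operatorname{tr}(AHAH)$ is a quartic polynomial in $x$ with nonnegative coefficients. Its value at $\pi$ is $\bar a^2$, because $A\pi=0$. Its expectation is thus at least $c\bar a^2$. By Cauchy–Schwarz and $H\preceq\operatorname{diag}(x)$, the last term is at most $C\bar a|\eta|_\pi$ in absolute value. Hence
$$\sum_{i,i'}\pi_i\pi_{i'}\dot R_{ii'}A_{ii'}\ge c\bar a^2-C\eta_*^2. \tag{S7}$$

**Step 3: one row.** Let $v=Ae_j$, so that $\pi^\top v=0$ and $|v|_\pi=a_j$. Using $e_j^\top H=x_j\xi_j^\top$ and $A\xi_j=v-Ax$ in (S5), we find
$$\frac{(\dot Mv)_j}{m_{t,j}}=\mathbb E_j[v^\top Hv]+\mathbb E_j[(\xi_j^\top F)(v^\top X)]+\mathbb E_j[(F-AX)^\top Hv].$$
By Cauchy–Schwarz and (S6), the third term is at most $Ca_j(\bar a+|\eta|_\pi)$ in absolute value.

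For the second term, note that $\xi_j^\top F=b_j-v^\top X-X^\top F$, and that $\mathbb E_j[\xi_j^\top F]=\pi_j\eta_j/m_{t,j}$ by (S5). The second term therefore equals
$$-\operatorname{Var}_j(v^\top X)-\operatorname{Cov}_j(X^\top F,v^\top X)+\frac{\pi_j\eta_j}{m_{t,j}}\mathbb E_j[v^\top X].$$
We have $\mathbb E_j(v^\top X)^2\le Ca_j^2$ and $\mathbb E_j(X^\top F)^2\le C(\bar a+|\eta|_\pi)^2$. Thus the last two summands are bounded by $Ca_j(\bar a+\eta_*)$.

Finally, Lemma 2(a), (S1) and Lemma 1(b) give
$$\mathbb E_j[v^\top Hv]-\operatorname{Var}_j(v^\top X)\ge\frac{\mathbb E_j[v^\top Hv]}{L+1}\ge ca_j^2.$$
Since $m_{t,j}/\pi_j\in[1/2,2]$, we conclude that
$$\sum_i\pi_i\dot R_{ji}A_{ji}=\frac{(\dot Mv)_j}{\pi_j}\ge ca_j^2-C(\bar a^2+\eta_*^2). \tag{S8}$$
The same holds for row $l$.

**Step 4: one entry.** By (S5),
$$\dot M_{jl}=\mathbb E[X_jX_l(\xi_j^\top A\xi_l+\xi_j^\top F+\xi_l^\top F)],$$
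where $\xi_j^\top A\xi_l=A_{jl}-(AX)_j-(AX)_l+X^\top AX$. With (S6) this gives
$$\Big|\dot R_{jl}-\frac{\mathbb E[X_jX_l]}{\pi_j\pi_l}A_{jl}\Big|\le C(a_j+a_l+\bar a+|\eta_j|+|\eta_l|+|\eta|_\pi). \tag{S9}$$
The coefficient of $A_{jl}$ lies in $[c,C]$, so
$$\dot R_{jl}A_{jl}\ge cA_{jl}^2-C(a_j^2+a_l^2+\bar a^2+\eta_*^2). \tag{S10}$$

**Step 5: combination.** Take common constants $c,C$ in (S7), (S8) and (S10). Adding these inequalities with weights $\Lambda^2$, $\Lambda$ and $1$ gives
$$\langle\dot R,A\rangle_{jl}\ge cA_{jl}^2+(c\Lambda-C)(a_j^2+a_l^2)+(c\Lambda^2-2C\Lambda-C)\bar a^2-C(1+\Lambda)^2\eta_*^2.$$
Fix $\Lambda$ large enough in terms of $L$ and integrate over $t$. With new constants,
$$\langle R,A\rangle_{jl}\ge c\|A\|_{jl}^2-C\eta_*^2.$$
Inequality (S9) holds for every pair of indices. Integrating it, squaring, and summing with the weights that define $\|\cdot\|_{jl}$ gives $\|R\|_{jl}^2\le C(\|A\|_{jl}^2+\eta_*^2)$. These two bounds prove (3.1).

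Because $M(\pi,\Gamma')\mathbf 1=\pi$ and $M(m,\Gamma)\mathbf 1=m$, we have $\eta=R\pi$. Hence $\|\eta\|_\infty\le\|R\|_{\max}$. The max-norm bound now follows from (3.1), Cauchy–Schwarz and (2.5). ∎

### S3. Proof of Theorem 2

**Step 1: the moment estimates.** Given $(U,T,D)$, the reads are independent with law $X$. The statistic used for $\hat M_{jl}$ is the fraction of ordered pairs of distinct reads that equal $(j,l)$, so its conditional mean is $X_jX_l$. Classify two ordered pairs by whether they share zero, one or two reads. This bounds the conditional second moment by
$$X_j^2X_l^2+\frac4dX_jX_l(X_j+X_l)+\frac4{d^2}X_jX_l.$$
Put $\sigma_j^2=1+1/(dm_j)$. By Lemma 1(b), the variance is at most $Cm_j^2m_l^2\sigma_j^2\sigma_l^2$.

Similarly, $W_j/D$ has conditional mean $X_j$ and conditional second moment at most $X_j^2+X_j/d$. The statistics used for $\hat m_j$ and $\hat\kappa_{ja}$ are thus unbiased for $m_j$ and $\operatorname{Cov}(X_j,T_a)$. By Cauchy–Schwarz and Assumption 1, their variances are at most $Cm_j^2\sigma_j^2$. The statistics for $\operatorname{Cov}(T)$ have bounded variance.

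A median of means with $r$ blocks of size $n'$ errs by more than $2/\sqrt{n'}$ standard deviations with probability at most $e^{-r/8}$ (Lugosi and Mendelson, 2019). By a union bound, with probability at least $1-p^{-2}/2$ every estimate is within $C\zeta$ standard deviations of its mean. We work on this event.

Assumption 2 gives $|\hat m_j/m_j-1|\le C\zeta\sigma_j\le1/4$. Hence $1/2\le m_j/\pi_j\le2$ and $\sigma_j^2\le2\tau_j^2$. Also $|\mathbf 1^\top\hat m-1|\le C\zeta\sum_jm_j\sigma_j\le C\zeta\tau_0$. With $M=M(m,\Gamma)$, we obtain
$$|\eta_j|\le C\zeta\tau_j,\qquad \frac{|\hat M_{jl}-M_{jl}|}{\pi_j\pi_l}\le C\zeta\tau_j\tau_l,\qquad \frac{|\hat\kappa_{ja}-\operatorname{Cov}(X_j,T_a)|}{\pi_j}\le C\zeta\tau_j. \tag{S11}$$
The weights satisfy
$$\sum_{i\le q}\pi_i\tau_i^2=\tau_0^2+q/d\le2\tau_0^2\le2\tau_j^2\quad\text{for all }j. \tag{S12}$$

**Step 2: the iteration.** Apply Theorem 1 with $\Gamma'$ equal to the current iterate $\hat\Gamma$. By (S11) and (S12), both $\|\hat R-R\|_{jl}$ and $\eta_*$ are at most $C\zeta\tau_j\tau_l$. Hence, for constants $c_2,C_2$ that do not depend on $c_1,C_1$,
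$$\langle\hat R,A\rangle_{jl}\ge c_2(\|A\|_{jl}^2+\|\hat R\|_{jl}^2)-C_2\zeta^2\tau_j^2\tau_l^2. \tag{S13}$$
Take $C_1^2=2C_2/c_2$. At a violating pair,
$$\operatorname{tr}\{\Psi(\hat\Gamma-\Gamma)\}=\langle\hat R,A\rangle_{jl}\ge\tfrac12c_2\|\hat R\|_{jl}^2.$$

Since $\|e_i-\pi\|_2^2\le2$, we have $\|\Pi^\top V\Pi\|_{\max}\le2\|V\|_F$. By (2.5), $\|\Psi\|_F\le2(1+\Lambda)\|\hat R\|_{jl}$. Take $c_1=c_2/\{8(1+\Lambda)^2\}$. Projection onto the convex set $\mathcal S_L$ cannot increase the distance to $\Gamma$. Each iteration therefore reduces $\|\hat\Gamma-\Gamma\|_F^2$ by at least
$$\tfrac12c_1c_2\|\hat R\|_{jl}^2\ge c\zeta^2.$$
The initial value is at most $L^2q^2$, which proves the iteration bound.

At termination, (S13) and Cauchy–Schwarz give
$$|A_{jl}|\le\|A\|_{jl}\le C\zeta\tau_j\tau_l\quad\text{for all }j,l. \tag{S14}$$

**Step 3: the cross-covariances.** Fix $a$ and let $\gamma=\operatorname{Cov}(U,T_a)$, so that $\|\gamma\|_\infty\le L$. By (2.1) and Assumption 1, $\mathbb E(T_a\mid U)$ is affine. Gaussian integration by parts then gives
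$$\operatorname{Cov}(X,T_a)=\mathbb E[H]\gamma.$$
For any $\gamma'$ with $\|\gamma'\|_\infty\le L$, we have $(\mathbb E[H]\gamma')_j=\sum_lM_{jl}(\gamma_j'-\gamma_l')$. By (S11) and (S12), replacing $M$ by $\hat M$ changes this sum by at most $C\zeta\pi_j\tau_j\tau_0$.

The objective in step 3 is therefore at most $C\zeta\tau_0$ at $\gamma$, and hence also at $\hat\gamma_a$. It follows that $|(\mathbb E[H](\hat\gamma_a-\gamma))_j|\le C\zeta\pi_j\tau_j\tau_0$. Lemma 1(c) and (S12) yield
$$|(e_j-\pi)^\top(\hat\gamma_a-\gamma)|\le C\zeta\tau_j\tau_0. \tag{S15}$$
The block for $T$ has entrywise error at most $C\zeta$. Since $\Pi$ fixes zero-sum vectors, (S14) and (S15) give (3.2).

**Step 4: evaluation of $M$.** An entrywise relative error of at most $\zeta$ in $M(\pi,\hat\Gamma)$ changes each entry of $\hat R$ by at most $C\zeta$. This affects only the constants in (S13).

To achieve that accuracy, let $m(\nu)$ be the mean composition under $\mathcal N(\nu,\hat\Gamma)$. Starting from $\nu=\log\pi$, apply the iteration of Berry et al. (1995),
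$$\nu\leftarrow\nu+\log\pi-\log m(\nu).$$
Its Jacobian is the stochastic matrix with entries $\mathbb E[X_jX_l]/m_j(\nu)\ge c\,m_l(\nu)$. The map therefore contracts the seminorm $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$ by a factor $1-c$. By Lemma 1(a), the initial distance to a fixed point $\nu^*$ is at most $4L$.

If each $m(\nu)$ is computed to relative error $\zeta'$, then $O(\log(1/\zeta'))$ steps give $\operatorname{osc}(\nu-\nu^*)\le C\zeta'$. Replacing $\nu^*$ by $\nu$ changes each $\log X_j$ by at most this amount, so $\zeta'=c\zeta$ suffices.

By Lemma 1(b), $X_j$ and $X_jX_l$ have bounded relative variance. Medians of means of $O(\zeta^{-2}\log(np))$ fresh Gaussian draws therefore achieve relative error $\zeta'$ in all of the polynomially many evaluations, with total failure probability at most $p^{-2}/2$. ∎

### S4. Proofs of Theorem 3 and Corollary 1

Work on the event of Theorem 2 for studies $0$ and $k$. By (2.4), $\tau_j^{(k)}\le2/\sqrt{\mu_k}$ for active taxa and for $j>q$. Hence $\|v\|_{(k)}\le\|v\|_1$ for vectors supported on those coordinates.

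For $v,w\in\mathcal V$ with $\|w\|_{(k)}\le B$, apply (3.2) to $(v,0)$ and $(w,-1)$. This gives
$$|v^\top\{(\hat\Sigma^{(k)}-\Sigma^{(k)})w-(\hat\rho^{(k)}-\rho^{(k)})\}|\le\lambda_k\|v\|_{(k)}.$$
Model (2.1) implies $v^\top\rho^{(k)}=v^\top\Sigma^{(k)}w^{(k)}$. Thus $w^{(k)}\in\mathcal C_k$, and
$$|v^\top\Sigma^{(k)}(w-w^{(k)})|\le2\lambda_k\|v\|_{(k)}\qquad(w\in\mathcal C_k,\ v\in\mathcal V). \tag{S16}$$
The same statements hold for the target.

**Transferring step.** Let $e=\hat w^{(k)}-w^{(k)}$, and let $S$ be the support of $\beta$. Since $\|\hat w^{(k)}\|_{(k)}\le\|w^{(k)}\|_{(k)}$,
$$\|e\|_{(k)}\le2\|e_S\|_{(k)}+2\|w^{(k)}_{S^c}\|_{(k)}\le2\sqrt s\|e\|_2+2h.$$
Taking $v=e$ in (S16) and using Assumption 3 gives $\|e\|_2^2\le C(s\lambda_k^2+\lambda_kh)$. We have $\lambda_k\le\lambda_0$ and $\lambda_kh\le\lambda_k^2+h^2$, so
$$\|e\|_2^2\le C\{s\lambda_k^2+(\lambda_0h\wedge h^2)\}. \tag{S17}$$

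**Debiasing step.** Let $\delta^\circ=\beta-w^{(k)}$ if $h\ge\lambda_0$, and $\delta^\circ=0$ otherwise. The objective of step 2 at the feasible point $(\beta,\delta^\circ)$ has a value
$$\varrho\le2\|e\|_2^2+2(\lambda_0h\wedge h^2).$$
Write $\hat\beta-\beta=u+v$ with $v=\hat\delta-\delta^\circ$. Both vectors lie in $\mathcal V$. Optimality gives $\|u\|_2\le2\sqrt\varrho$ and $\lambda_0\|v\|_{(0)}\le2\varrho$. By Assumption 3 and (S16) for the target,
$$L^{-1}\|\hat\beta-\beta\|_2^2\le(u+v)^\top\Sigma^{(0)}(\hat\beta-\beta)\le2L\sqrt\varrho\,\|\hat\beta-\beta\|_2+4\varrho.$$
Hence $\|\hat\beta-\beta\|_2^2\le C\varrho$, which is at most a constant times the right side of (S17).

If $h\le s\sqrt{\log p/\tilde n_0}$, the term $s\log p/\tilde n_0$ can be dropped from the minimum in $\mathcal R$. The claim then follows from $\tilde n_k\ge(\tilde n_0+\tilde n_{\mathcal A})/(1+|\mathcal A|)$. Otherwise the minimum equals $s\log p/\tilde n_0$, and the argument applies with $k=0$ and with zero in place of $h$. The prediction bound follows from Assumption 3. This proves Theorem 3.

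For Corollary 1, use $\|e\|_{(k)}\le2B$ in (S16). This gives $\|\hat w^{(k)}-w^{(k)}\|_2\le2(LB\lambda_k)^{1/2}$ for each study. The triangle inequality and a union bound complete the proof. ∎

### S5. Proof of Theorem 4

**Step 1: the hypotheses.** Since every group has at least two taxa, we can choose $J+1=\lfloor q/32\rfloor$ disjoint pairs of taxa, each within a group. Let $z_0,\dots,z_J\in\mathcal V$ be the corresponding vectors $(e_j-e_l)/\sqrt2$.

In study $k$, set $e^{\nu_j}=e^2\mu_k/d_k$ on the chosen taxa. These values sum to less than $1/2$. Give the other taxa equal values so that $\sum_je^{\nu_j}=1$.

For $v\in\operatorname{span}(z_1,\dots,z_J)$ with $\|v\|_1\le1/8$, let $(U,y)$ be Gaussian with mean $(\nu,0)$ and
$$\operatorname{Cov}(U)=I+z_0v^\top+vz_0^\top,\qquad \operatorname{Cov}(U,y)=z_0/4,\qquad \operatorname{Var}(y)=1.$$
Let $N$ be independent standard normal and let $D=d_k$. Denote the law of the observed variables by $P_v$. The regression coefficient is
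$$\beta_v=\frac{z_0-v}{4(1-\|v\|_2^2)}\in\mathcal V,$$
which satisfies $\|\beta_v\|_1\le1$ and $\|\beta_v-\beta_0\|_1\le\|v\|_1$.

The diagonal entries of $\operatorname{Cov}(U)$ equal one. By Lemma 1(a), $\mu_k\le d_km_j\le e^4\mu_k$ on the chosen taxa, and $d_km_j\ge c\mu_k$ on the others. Thus (2.4) and Assumptions 1–3 hold.

**Step 2: the information in one sample.** We claim that
$$\chi^2(P_v,P_0)\le C\mu_k^2\|v\|_2^2. \tag{S18}$$
Write $d=d_k$ and ignore $N$, whose law is fixed. Let $\phi_t(u,y)$ be the latent density with $tv$ in place of $v$, and let $\ell(W\mid u)$ be the multinomial likelihood. The heat equation gives $\partial_t\phi_t=\partial_{z_0}\partial_v\phi_t$, with directional derivatives in $u$. Direct differentiation gives $\partial_{z_0}\partial_v\ell=\ell\psi$, where
$$\psi=\{z_0^\top(W-dx)\}\{v^\top(W-dx)\}-d\,z_0^\top Hv.$$
Integrating by parts twice in $u$, we obtain
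$$\frac{dP_v}{dP_0}-1=\int_0^1\mathbb E_0\Big[\psi\,\frac{\phi_t}{\phi_0}\,\Big|\,W,y\Big]dt.$$
By Jensen's inequality,
$$\chi^2(P_v,P_0)\le\sup_{t\in[0,1]}\mathbb E_0[\psi^2(\phi_t/\phi_0)^2]. \tag{S19}$$

Condition on $(U,y)$. Let $I_1,\dots,I_d$ be the reads, and put $r_i=z_0^\top\xi_{I_i}$ and $r_i'=v^\top\xi_{I_i}$. These variables are centered, and
$$\psi=\sum_{i\ne i'}r_ir_{i'}'+\sum_i(r_ir_i'-\mathbb Er_ir_i').$$
The two sums are uncorrelated. Put $V_0=\sum_jX_jz_{0j}^2$ and $V_1=\sum_jX_jv_j^2$. Then $\mathbb Er_i^2\le V_0$ and $\mathbb Er_i'^2\le V_1$.

Because $z_0$ and $v$ have disjoint supports,
$$r_ir_i'=-z_{0,I_i}(v^\top X)-(z_0^\top X)v_{I_i}+(z_0^\top X)(v^\top X).$$
Each term has second moment at most $V_0V_1$, so $\mathbb E(r_ir_i')^2\le9V_0V_1$. Consequently,
$$\mathbb E[\psi^2\mid U,y]\le(2d^2+9d)V_0V_1.$$

Lemma 1(b) gives $\{\mathbb E_0(V_0V_1)^2\}^{1/2}\le C(\mu_k/d)^2\|v\|_2^2$. The ratio $\phi_t/\phi_0$ is a likelihood ratio of two Gaussian laws in three dimensions with the same mean. The null covariance has smallest eigenvalue $3/4$, and the perturbation has operator norm at most $1/8$. Hence $\mathbb E_0(\phi_t/\phi_0)^4\le C$. Cauchy–Schwarz in (S19) proves (S18).

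If $U$ is revealed, the divergence is $\mathbb E_0(\phi_1/\phi_0-1)^2\le C\|v\|_2^2$. Thus (S18) remains true in that case when $\mu_k=1$.

**Step 3: Fano's inequality.** Let $1\le r\le\lfloor s/2\rfloor-1$. By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a family of $r$-subsets of $\{1,\dots,J\}$ with pairwise symmetric differences of size at least $r/2$ and log-cardinality at least $cr\log(J/r)\ge c'r\log p$.

For each set $\mathcal I$ in the family take $v=\omega\sum_{i\in\mathcal I}z_i$. The vectors $\beta_v$ are $s$-sparse, and their squared distances are at least $cr\omega^2$.

Let the studies in a set $\mathcal B$ follow $P_v$, and let all others follow $P_0$. By (S18), the Kullback–Leibler divergence of all the data from the null is at most $Cr\omega^2\sum_{k\in\mathcal B}\tilde n_k$. Suppose that
$$\omega^2\sum_{k\in\mathcal B}\tilde n_k\le c_3^2\log p$$
for a small constant $c_3$. By Fano's inequality, every estimator then has squared error at least $cr\omega^2$ with probability at least $1/2$ under some hypothesis. We use two choices.

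First, take $\mathcal B=\{0\}\cup\mathcal A$, $r=\lfloor s/2\rfloor-1$ and $\omega=c_3\{\log p/(\tilde n_0+\tilde n_{\mathcal A})\}^{1/2}$. Then $\|v\|_1\le c_3\le1/8$, and the informative contrasts vanish. This gives the first term of $\mathcal R$.

Second, for $h>0$ put $\tilde\zeta=\sqrt{\log p/\tilde n_0}$ and take
$$\mathcal B=\{0\},\qquad \omega=c_3(h\wedge\tilde\zeta),\qquad r=(\lfloor s/2\rfloor-1)\wedge\lfloor h/(h\wedge\tilde\zeta)\rfloor.$$
Then $\|v\|_1\le\sqrt2c_3h\le h/8$, so (2.3) holds. Moreover $r\omega^2\ge c(s\tilde\zeta^2\wedge h\tilde\zeta\wedge h^2)$. This gives the second term. The larger of the two terms is at least $\mathcal R/2$, which proves the theorem.

Finally, take $r=1$ and $\omega=c_3\tilde\zeta$ in a single study. The centered log-ratio covariance matrices of different hypotheses then differ by $\omega/2$ in max-norm, while every taxon has expected count at least of order $\mu_0$. The same argument shows that the max-norm rate following Theorem 2 is optimal. ∎

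## References

Aitchison, J. and Bacon-Shone, J. (1984). Log contrast models for experiments with mixtures. *Biometrika*, 71:323–330.

Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. *Biometrika*, 76:643–653.

Aitchison, J. and Shen, S. M. (1980). Logistic-normal distributions: Some properties and uses. *Biometrika*, 67:261–272.

Berry, S., Levinsohn, J., and Pakes, A. (1995). Automobile prices in market equilibrium. *Econometrica*, 63:841–890.

Billheimer, D., Guttorp, P., and Fagan, W. F. (2001). Statistical interpretation of species composition. *Journal of the American Statistical Association*, 96:1205–1214.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

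Cao, Y., Lin, W., and Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *Journal of the American Statistical Association*, 114:759–772.

Cordero-Erausquin, D. (2019). On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Advances in Mathematics*, 351:96–116. Theorem numbering as in arXiv:1801.04862.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *Proceedings of AISTATS*, PMLR 238.

Hu, Q., Luo, X., Ma, C., and Zhou, W. (in press). Transfer learning for high-dimensional regression with compositional covariates: Application to microbiome studies. *Statistica Sinica*. doi:10.5705/ss.202025.0314.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84:149–173.

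Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119:1274–1285.

Lin, W., Shi, P., Feng, R., and Li, H. (2014). Variable selection in regression with compositional covariates. *Biometrika*, 101:785–797.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Raufi, H. (2013). Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. arXiv:1311.7343.

Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. *The Annals of Statistics*, 38:2620–2651.

Shi, P., Zhang, A., and Li, H. (2016). Regression analysis for microbiome compositional data. *The Annals of Applied Statistics*, 10:1019–1040.

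Shi, P., Zhou, Y., and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. *Biometrika*, 109:405–420.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118:2684–2697.

Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis*, 174:104526.

Xia, F., Chen, J., Fung, W. K., and Li, H. (2013). A logistic normal multinomial regression model for microbiome compositional data analysis. *Biometrics*, 69:1053–1063.

Xiao, F., Tang, J., Fang, H., and Xi, R. (2022). Estimating graphical models for count data with applications to single-cell gene network. *Advances in Neural Information Processing Systems*, 35.

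Zhang, M. J., Ntranos, V., and Tse, D. (2020). Determining sequencing depth in a single-cell RNA-seq experiment. *Nature Communications*, 11:774.

Zhang, S., Wang, H., and Lin, W. (2025). CARE: Large precision matrix estimation for compositional data. *Journal of the American Statistical Association*, 120:305–317.
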